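# On the Complexity of Approximating Polytree-Shaped Influence Diagrams with Binary Variables and Unbounded In-Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Polytree-shaped limited memory influence diagrams with binary variables can be solved in polynomial time when they have one value node, whatever their in-degree. With many value nodes they are NP-hard, and the known approximation scheme needs bounded in-degree. We determine how much time approximation takes without that bound. Tables are given explicitly, and the values are either all nonnegative costs or all nonnegative rewards. For inputs of length $N$ and any fixed $\varepsilon>0$, we find a $(1+\varepsilon)$-approximate strategy in time $N^{O(\log\log N)}$. We then show that this exponent is conditionally optimal, even for far weaker guarantees. For any fixed $\delta\in(0,1)$, no algorithm running in time $N^{o(\log\log N)}$ approximates the minimum expected cost within $2^{(\log N)^{1-\delta}}$ unless the Exponential Time Hypothesis (ETH) fails, and none approximates the maximum expected reward within $(\log N)^{1-\delta}$ unless Gap-ETH fails. Polynomial time suffices for the ratios $N^{\varepsilon}$ and $O(\log N)$, respectively.

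*Keywords:* influence diagrams, polytrees, approximation algorithms, exponential time hypothesis.

## 1. Introduction

A limited memory influence diagram (limid) describes a decision problem in which each action may depend only on a prescribed set of observations [1]. Few classes of limids can be solved efficiently. Mauá, de Campos and Zaffalon identified one: polytrees with binary variables and a single value node [2], which are solved by the 2U algorithm of Fagiuoli and Zaffalon [3]. They also proved that the problem becomes NP-hard when the number of value nodes is unbounded.

The usual remedy for such hardness is approximation. The same authors gave a fully polynomial-time approximation scheme for limids of bounded treewidth and bounded variable cardinality, and showed that the bound on cardinality is necessary unless P = NP [4, 5]. That scheme does not cover all binary polytrees, because the treewidth of a polytree grows with its in-degree. Hardness results for networks of high treewidth, such as Kwisthout's for MAP inference [6], do not settle the case either. A node with $w$ parents comes with a table of $2^w$ numbers, so the treewidth is at most logarithmic in the input length $N$. For this reason large in-degree is no obstacle to evaluating a strategy, or to running 2U.

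We ask whether it is an obstacle to approximation. Keeping a polynomial list of candidates for each parent and trying all combinations takes time $N^{O(\log N)}$, whereas the example of 2U suggests that polynomial time should be enough. Under standard hypotheses, the answer is $N^{\Theta(\log\log N)}$. Table 1 summarizes the results. The quality of approximation changes abruptly at this running time. With it, any fixed accuracy can be reached. With an asymptotically smaller exponent, no constant ratio can.

**Table 1:** Approximation ratios for binary polytree-shaped limids with explicit tables, nonnegative values and unbounded in-degree. The constants $\varepsilon,\delta\in(0,1)$ are arbitrary.

| running time | minimum expected cost | maximum expected reward |
|---|---|---|
| polynomial | $N^{\varepsilon}$ achievable | $O(\log N)$ achievable |
| $N^{o(\log\log N)}$ | $2^{(\log N)^{1-\delta}}$ impossible under ETH | $(\log N)^{1-\delta}$ impossible under Gap-ETH |
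| $N^{O(\log\log N)}$ | $1+\varepsilon$ achievable | $1+\varepsilon$ achievable |

Section 3 gives the algorithm. It combines three existing ideas: the propagation of two extreme probabilities in 2U, the geometric pruning of candidate sets in [4, 5], and the heavy-path decomposition of a tree [7].

Sections 4 to 6 give the lower bounds. As in [2], we represent sums by products of probabilities. Packing logarithmically many Boolean variables into one symbol is familiar from slightly superexponential lower bounds [8, 9]. Enlarging a gap by substituting an instance into itself is also classical (see, e.g., [10]). Two further ingredients are needed here. The first is a robust encoding of a formula on $\nu$ variables by covering constraints with 0/1 coefficients on only $O(\nu/\log\nu)$ unknowns. The second is a gap amplification for rewards based on random walks.

## 2. Limited Memory Influence Diagrams

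The following variant of the intervention problem in [2] shows the kind of diagram we study.

> A machine is a hierarchy of assemblies. The probability that an assembly fails depends, through an arbitrary table, on which of its immediate parts fail. Each elementary part can be replaced, at a price, by a more reliable one, and a failure of the whole machine incurs a penalty. Which parts should be replaced to minimize the expected total cost?

Formally, a limid is a directed acyclic graph over state, action and value variables. A state variable has a table of probabilities conditional on its parents. A value variable has no children and is a tabulated function of its parents. A strategy gives each action as a function of its parents, and its *value* is the expected sum of the value variables.

By a *binary polytree* we mean a limid whose underlying undirected graph has no cycles and whose state and action variables take values in $\{0,1\}$. In such a diagram, arcs into actions can be deleted without changing the optimum [2, Section 2.1]. We therefore assume that actions have no parents, so that a strategy is an assignment to the actions.

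All table entries are rational numbers written in binary. We write $N$ for the length of the input, $n$ for the number of nodes and $w$ for the maximum in-degree. Logarithms are to base two, so $w\le\log N$.

Under any strategy, the parents $X_1,\dots,X_k$ of a node $Y$ are independent. With $x_i=P(X_i=1)$, a state variable $Y$ satisfies

$$P(Y=1)=\sum_{b\in\{0,1\}^k}P(Y=1\mid b)\prod_{i=1}^k x_i^{b_i}(1-x_i)^{1-b_i}. \tag{1}$$

The analogous formula gives $E[Y]$ for a value variable. Both are multilinear in $x_1,\dots,x_k$, and they evaluate any strategy in polynomial time.

### 2.1. Approximation and Complexity Hypotheses

When values of both signs are allowed, deciding the sign of the optimum is NP-hard [2, Proposition 2]. We therefore take all value tables to be nonnegative. The *cost problem* is to minimize the value of a strategy, and the *reward problem* is to maximize it. An algorithm has *ratio* $r$ if it always returns a strategy whose value is within a factor $r$ of the optimum. Ratios are not invariant under adding constants, so the two problems need separate lower bounds.

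Algorithms are deterministic, and we use two hypotheses in the following forms.

- **ETH** [11]. Satisfiability of 3-CNF formulas on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.
- **Gap-ETH** [12, 13]. There are constants $\gamma>0$ and $\Delta$ for which the following cannot be done in time $2^{o(\nu)}$. Given a 3-CNF formula on $\nu$ variables, each occurring in at most $\Delta$ clauses, distinguish the case in which it is satisfiable from the case in which every assignment falsifies at least $\gamma\nu$ clauses.

In the last case we call the formula *far from satisfiable*. The bound on occurrences is obtained from the version with $O(\nu)$ clauses by the standard linear-size reduction [14].

## 3. The Approximation Scheme

We treat each connected component separately and ignore those without value nodes. By inserting deterministic copies of variables, which at most doubles the number of nodes, we can assume that every node has at most two children.

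Root the underlying tree at a value node, and let $T_Y$ be the subtree rooted at $Y$. The words *parent* and *child* still refer to arcs, while *upper* and *lower* neighbors refer to the rooted tree. A node is *inward* if its upper neighbor is one of its children, and *outward* otherwise. An assignment to the actions in $T_Y$ has a *signature*:

- If $Y$ is inward, the signature is $(x,u)$, where $x=P(Y=1)$ and $u$ is the expected sum of the value variables in $T_Y$.
- If $Y$ is outward, the signature is $(u_0,u_1)$, where $u_b$ is that expected sum when the upper neighbor is fixed to $b$. At the root, both numbers equal the value of the strategy.

We call $u,u_0,u_1$ *value coordinates*. They have $O(N)$ bits, so the nonzero ones lie between $2^{-O(N)}$ and $2^{O(N)}$.

The lower parents of $Y$ are inward; let $(x^1,u^1),\dots,(x^k,u^k)$ be their signatures. The lower children are outward; let $(v_0,v_1)$ be the sum of their signatures. Each value coordinate of $Y$ has the form

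$$u^1+\dots+u^k+f(x^1,\dots,x^k;v_0,v_1). \tag{2}$$

Here $f=E[Y]$ if $Y$ is a value node, and $f=P(Y=0)v_0+P(Y=1)v_1$ otherwise. If $Y$ is outward, these quantities are computed with the upper neighbor fixed.

Among the lower parents of $Y$, one with the largest subtree is *heavy* and the others are *light*. A light parent $X$ has $|T_X|\le|T_Y|/2$. The *extremes* of a nonempty set of inward signatures are one member with smallest $x$ and one with largest $x$.

Algorithm 1 takes a parameter $\eta\le1/2$ whose inverse is an integer. For every node it builds a list of assignments, stored with their signatures.

---

**Algorithm 1.** For each node $Y$, from the bottom of the rooted tree to the top:

1. Enumerate all powers of two $\sigma$ between $\eta2^{-O(N)}$ and $2^{O(N)}$. Enumerate also all vectors $(\kappa_X)$ of nonnegative integers, indexed by the light parents of $Y$, with sum at most $2w/\eta$.
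2. For each such choice, form all candidates that consist of:
   - for each light parent $X$, an extreme of the *cell* of entries in its list with $\lfloor u/\sigma\rfloor=\kappa_X$;
   - any entry from the list of the heavy parent, and any entry from the list of each lower child;
   - either value of $Y$, if $Y$ is an action.
3. Group the candidates by rounding each value coordinate down to a power of $1+\eta/n$, treating zero separately. From each group keep the extremes if $Y$ is inward, and any one member if $Y$ is outward.

Return the best entry in the list of the root.

---

After step 3 a list has $O((nN/\eta)^2)$ entries. The number of vectors in step 1 is at most $\binom{2w/\eta+w}{w}\le(e(1+2/\eta))^w$. Step 2 ranges over at most three whole lists and $2^w$ choices of extremes. The running time is thus

$$(1/\eta)^{O(w)}N^{O(1)}=N^{O(\log(1/\eta))}. \tag{3}$$

The next lemma shows that a mixture of list entries reproduces any probability $x$ exactly, and that the coarse rounding in step 2 is paid for only at light parents.

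**Lemma 1.** *Let $E_Y=2\eta\log|T_Y|+\eta|T_Y|/n$. For every assignment to the actions in $T_Y$ there is a probability distribution on the list of $Y$ with the following properties. The mean of each value coordinate is within a factor $e^{E_Y}$ of that of the assignment. If $Y$ is inward, the mean of $x$ equals that of the assignment.*

PROOF. We use induction from the bottom of the tree. Draw an entry for each lower neighbor independently, from the distribution given by the induction hypothesis. If $Y$ is an action, keep its value. By independence and multilinearity, the mean of $P(Y=1)$, or of $E[Y]$, is exactly right. Hence the mean of $f$ in (2) errs by no larger a factor than the means of $v_0$ and $v_1$ do.

Condition on this draw, and let $U$ be the sum of the value coordinates of the light parents. If $U>0$, take the power of two $\sigma\in(\eta U/2w,\eta U/w]$. If $U=0$, take $\sigma$ below every positive coordinate. The cells of the drawn light entries then form a vector considered in step 1. Independently replace each light entry by a random extreme of its cell, with probabilities that preserve the mean of $x$. The result is a candidate of step 2.

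By multilinearity, this replacement preserves the conditional means of $P(Y=1)$ and of $f$. It changes $U$ by at most $\eta U$, hence by a factor between $e^{-2\eta}$ and $e^{2\eta}$.

Every lower neighbor $X$ has $E_X\le E_Y-\eta/n$, and every light parent has $E_X+2\eta\le E_Y-\eta/n$. All terms of (2) are nonnegative, so the mean of (2) errs by a factor of at most $e^{E_Y-\eta/n}$.

Finally, replace the candidate by the member kept from its group or, if $Y$ is inward, by a random extreme of its group that preserves the mean of $x$. This contributes a further factor of at most $1+\eta/n$. □

**Theorem 2.** *For binary polytrees with nonnegative values and $0<\varepsilon<1$:*

*(a) both problems can be solved with ratio $1+\varepsilon$ in time $N^{O(\log\log N+\log(1/\varepsilon))}$;*

*(b) for fixed $\varepsilon$, both can be solved with ratio $N^\varepsilon$ in polynomial time;*

*(c) the reward problem can be solved with ratio $O(\log N)$ in polynomial time.*

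PROOF. The best entry at the root is at least as good as the mean of any distribution on its list. By Lemma 1 the ratio is at most $e^{3\eta\log n}$. Part (a) follows from (3) with $\eta=\Theta(\varepsilon/\log n)$, and part (b) with $\eta=\Theta(\varepsilon)$.

For (c), let the *rank* of a node be the number of light parents on its path to the root, itself included. Ranks are at most $\log n$. Fix a rank $h$, and set all value tables of other ranks to zero. The value nodes of rank $h$ lie in the subtrees $T_X$ with $X$ light and of rank $h$; for $h=0$, use the whole tree. These subtrees are disjoint and no arc enters them, so they can be optimized separately.

Run the algorithm on each of them with $\eta=1/2$. All light parents strictly below $X$ now have value coordinate zero. Thus $U=0$ throughout the proof of Lemma 1, and the ratio is at most $e^{1/2}$. Restoring the other tables cannot decrease the reward. Some rank accounts for at least a fraction $1/(1+\log n)$ of the optimum, so trying every $h$ gives ratio $e^{1/2}(1+\log n)$. □

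## 4. Encoding Formulas in Binary Polytrees

Both lower bounds turn a 3-CNF formula $\varphi$ on $\nu$ variables into a diagram of size $2^{O(\nu/\log\nu)}$. This section contains the two steps they share. Throughout, $\nu$ is assumed to be large.

### 4.1. A Covering System with Few Unknowns

Fix a constant $\lambda\in(0,1/6)$, to be chosen later, and let $q$ be the largest power of two not exceeding $\nu^\lambda$. Divide the variables of $\varphi$ into $d$ *words* of $\log q$ variables each. We add as few dummy variables as needed to make this possible with $d$ a multiple of $q$. Then

$$d=\Theta(\nu/\log\nu).$$

Code the assignments to a word by the odd numbers $1,3,\dots,2q-1$, and call the even numbers $0,2,\dots,2q$ *thresholds*. The system depends on a partition of the words into *blocks* of equal size $m$, and on an integer $\rho\ge1$.

A *probe* is a triple $p=(B,c,s)$ of a block, a *copy* $c\in\{1,\dots,6\}$ and a threshold. There are two kinds of unknowns, and every value of an unknown has a price.

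- For each word $j$ and copy $c$, the unknown $y_j^c$ ranges over the codes. The value $y$ has price $-\sum_s\max(s-y,0)\in[-q^2,0]$, where the sum is over thresholds.
- For each probe $p$, the unknown $z_p$ ranges over $\{0,\dots,2qm\}$. The value $z$ has price $z$.

For $p=(B,c,s)$ and $T\subseteq B$, define

$$\mathrm{slack}_p(T)=z_p+\sum_{j\in T}(y_j^c-s),\qquad T_p=\{j\in B:y_j^c<s\},\qquad e_p=\mathrm{slack}_p(T_p).$$

Codes are odd and thresholds are even, so

$$\mathrm{slack}_p(T)=e_p+\sum_{j\in T\triangle T_p}|y_j^c-s|\ \ge\ e_p+|T\triangle T_p|. \tag{4}$$

The total price of the unknowns of a block equals the sum of $e_p$ over its probes. A cheap solution must therefore have small slack at the sets $T_p$. We can rule out a possible value of $T_p$ by requiring large slack there.

To do so robustly, greedily color the subsets of each block so that distinct sets $T,T'$ with $|T\triangle T'|\le2\rho-2$ get different colors. At most $(m+1)^{2\rho-2}$ colors are needed. A *guess* assigns a color to each pair $(B,s)$. It must give $(B,0)$ the color of $\emptyset$ and $(B,2q)$ the color of $B$.

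Given a guess, a set $T$ *decodes* to $\hat T$ at the probe $(B,c,s)$ if $\hat T$ has the color guessed for $(B,s)$ and $|T\triangle\hat T|<\rho$. There is at most one such $\hat T$.

A *conflict* is a tuple of pairs (probe, set) of either of the following kinds.

1. Two probes that differ only in their copy, paired with different sets.
2. Six probes obtained from a clause as follows. For $i=1,2,3$, let the $i$th literal belong to word $j_i$ of block $B_i$, and let $r_i$ be any code of that word which falsifies the literal. Pair $(B_i,2i-1,r_i-1)$ with a set that omits $j_i$, and pair $(B_i,2i,r_i+1)$ with a set that contains $j_i$.

A *ban* is either a single pair $(p,T)$ in which $T$ does not decode, or a tuple that becomes a conflict when its sets are decoded. The system for a given guess has the constraints

$$\mathrm{slack}_p(T)\ge0\quad\text{for all }p,T,\qquad\qquad \sum_i\mathrm{slack}_{p_i}(T_i)\ge\rho\quad\text{for every ban }(p_i,T_i)_i.$$

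The probes of a ban have distinct copies. Hence each constraint says that a set $S$ of unknowns has sum at least $b$, where $|S|\le6(m+1)$ and $0\le b\le12qm+\rho$. There are at most $\nu^{O(1)}2^{6m}$ constraints, and they can be listed in time $\nu^{O(1)}2^{O(m)}$.

**Lemma 3.** *(a) If $\varphi$ is satisfiable, then for some guess the system has a solution of total price zero.*

*(b) Fix a guess and a set $\mathcal G$ of blocks. Suppose that values for the unknowns of these blocks satisfy all constraints that involve no other block. Then every block in $\mathcal G$ has nonnegative price. If their total price is less than $\rho$, some assignment satisfies all clauses whose variables lie in $\mathcal G$.*

PROOF. (a) Let every copy carry the codes of one satisfying assignment. Choose each $z_p$ so that $e_p=0$, and guess the colors of the sets $T_p$. The price is zero, and all slacks are nonnegative by (4).

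Suppose that the constraint of a ban is violated. By (4), each of its sets $T_i$ decodes to $T_{p_i}$, so the pairs $(p_i,T_{p_i})$ form a conflict. It is not of the first kind, since the copies agree. If it is of the second kind, then word $j_i$ has code $r_i$ for $i=1,2,3$, and a clause is falsified. This is a contradiction.

(b) The first family of constraints gives $e_p\ge0$, so the price of each block is nonnegative. Suppose that the total is below $\rho$. Then no tuple of pairs $(p,T_p)$ within $\mathcal G$ is a ban. So every $T_p$ decodes, and the decoded set $\hat T_{B,s}$ does not depend on the copy.

We have $\hat T_{B,0}=\emptyset$ and $\hat T_{B,2q}=B$. For each $j\in B$ we can thus choose a code $r$ with $j\notin\hat T_{B,r-1}$ and $j\in\hat T_{B,r+1}$. If these codes falsified a clause within $\mathcal G$, the decoded sets would form a conflict of the second kind. The corresponding pairs $(p,T_p)$ would then be a ban. □

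### 4.2. Supply Trees and Gates

A *supply tree* is a rooted tree in which each inner node has a nonempty list of *recipes*. The lower neighbors of a node are its *suppliers*. A recipe consists of a nonnegative integer *grade* and a set of *demands* $(S,b)$, where $S$ is a set of suppliers and $b$ is a nonnegative integer. A demand is met if the grades of the suppliers in $S$ sum to at least $b$. Every recipe tacitly includes the *trivial* demands $(\emptyset,0)$ and $(\{i\},0)$ for each supplier $i$.

A *plan* chooses a recipe, and so a grade, for each inner node. It also gives each leaf grade 1 (the leaf is *bought*) or grade 0. It is *feasible* if all demands of the chosen recipes are met. The tree has *order* $K$ if all grades and all numbers $|S|$ and $b$ are at most $K$, and each recipe has at most $2^K$ demands.

We represent grades by small probabilities. A *scale* is a pair of integers $(a,\beta)$ with $a\ge0$ and $\beta>0$. A binary variable $X$ has *level* $t$ on this scale if $P(X=1)=2^{-a-\beta t}$. Put

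$$\theta=\frac1{4K},\qquad J=2K+4.$$

An input scale $(a,\beta)$ and an output scale $(a',\beta')$ are *compatible* if

$$\beta'\ge8K^2,\qquad\beta=J\beta',\qquad a'\ge K(a+\beta).$$

Given compatible scales, the *gate* of an inner node is a state variable $X$. Its parents are one variable $X_i$ for each supplier, and logarithmically many new actions whose configurations are mapped onto the recipes. For a demand of a recipe of grade $g$, let

$$\omega(S,b)=2^{-a'-\beta'g-K+a|S|+\beta b}\le1.$$

The probability that $X=1$ given its parents is the largest $\omega(S,b)$ among the demands of the selected recipe for which $X_i=1$ for all $i\in S$.

**Lemma 4.** *Let the $X_i$ be independent, with levels $t_i$ on the input scale. Let the selected recipe have grade $g$, and let $t$ be the level of $X$ on the output scale.*

*(a) We always have $t\le g+\theta$.*

*(b) If $t_i\ge g_i$ for integers $g_i$ that meet all demands, then $t\ge g$.*

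*(c) If $t_i\le g_i+2\theta$ for integers $g_i$ that violate some demand, then $t\le-3/2$.*

PROOF. The probability $P(X=1)$ lies between the maximum and the sum, over all demands, of

$$\omega(S,b)\prod_{i\in S}P(X_i=1)=2^{-a'-\beta'g-K-\beta(\sum_{i\in S}t_i-b)}.$$

Let $\tau$ be the minimum of $\sum_{i\in S}t_i-b$ over the demands. There are at most $2^K$ demands and $K/\beta'\le\theta$, so

$$g+J\tau\le t\le g+J\tau+\theta.$$

The demand $(\emptyset,0)$ gives $\tau\le0$, which proves (a). In (b) we have $\tau=0$. In (c) we have $\tau\le-1+2\theta K=-1/2$, and hence $t\le K-(K+2)+\theta\le-3/2$. □

## 5. Expected Cost is Hard to Approximate under ETH

Fix $\delta\in(0,1)$ and take $\lambda=\delta/7$. We use the system of Section 4.1 with a single block and $\rho=\lfloor d/q^2\rfloor$. It has $6(d+q+1)=O(d)$ unknowns. The number of guesses is at most $(d+1)^{2\rho(q+1)}=2^{O(d)}$.

Add $q^2$ to the price of every value of every $y_j^c$, and then divide all prices by $6dq^2$. Prices are now nonnegative. By Lemma 3, if $\varphi$ is satisfiable then some guess admits a solution of price 1. Otherwise every solution, for every guess, has price at least $1+\zeta$, where

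$$\zeta=\frac{\rho}{6dq^2}=\Omega(q^{-4}).$$

We build a supply tree $\mathcal S_1$ with priced leaves in three layers.

- For each unknown and each of its values $v$, take a leaf with the price of $v$. Above it put a node with two recipes: grade 0 with no demands, and grade $v+1$ with the demand that the leaf be bought.
- Join the nodes of each unknown by a balanced binary tree. A node of this tree can offer any grade $g\le2qd+1$ by demanding grade at least $g$ from one supplier of its choice.
- The root has one supplier for each unknown. It has a recipe of grade 0 with no demands, and a recipe of grade 1 for each guess. The latter demands grade at least 1 from each supplier, and has the demand $(S,b+|S|)$ for each constraint $(S,b)$.

Consider the least total price of the leaves bought by a feasible plan with root grade 1. If $\varphi$ is satisfiable, it is at most 1. Otherwise it is at least $1+\zeta$, because the largest bought values of the unknowns solve the system. Root grade 0 is always available for free.

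Define $\mathcal S_{\ell+1}$ by replacing each leaf of $\mathcal S_1$ with a copy of $\mathcal S_\ell$ whose prices are multiplied by the price of that leaf. By induction, the least price of root grade 1 in $\mathcal S_\ell$ is at most 1 in the satisfiable case, and at least $(1+\zeta)^\ell$ otherwise.

Take $L=\lfloor d/q\rfloor$, and delete the recipe of grade 0 from the root of $\mathcal S_L$. The resulting tree has $d^{O(L)}=2^{O(d)}$ nodes, height $h^*=O(L\log d)$, and order $K=d^{O(1)}$. We take $K\ge d$. Assign to depth $h$ the scale $(a_h,\beta_h)$ given by

$$\beta_h=8K^2J^h,\qquad a_{h^*}=0,\qquad a_h=K(a_{h+1}+\beta_{h+1}).$$

Consecutive scales are compatible. All these integers are at most $K^{O(h^*)}=2^{O(d\log^2d/q)}=2^{O(d)}$.

To obtain the diagram, replace every inner node by its gate. Replace a leaf of depth $h$ and price $\pi$ by an action $A$ with two children: a value node $\pi A$, and a state variable $X$ with $P(X=1\mid A)=2^{-a_h-\beta_hA}$. Finally, attach the value node $2^{a_0+\beta_0}X_0$ to the gate $X_0$ of the root.

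The result is a binary polytree with in-degree $O(d)$ and numbers of $2^{O(d)}$ bits. It is constructed in time $2^{O(d)}$, and each of its strategies selects a plan.

**Theorem 5.** *Assume ETH and fix $\delta\in(0,1)$. No algorithm for the cost problem in binary polytrees has ratio $2^{(\log N)^{1-\delta}}$ and running time $N^{o(\log\log N)}$. This holds even if every value node but one depends on a single action only.*

PROOF. If $\varphi$ is satisfiable, follow a feasible plan of price at most 1. By Lemma 4(b) and induction, the root has level at least 1. The expected cost is therefore at most 2.

Suppose that $\varphi$ is unsatisfiable. A strategy with a feasible plan costs at least $(1+\zeta)^L$. If the plan is infeasible, then by Lemma 4(a) and (c) some gate has level at most $-3/2$. Apply Lemma 4(c) at the next gate up, taking $g_i=-1$ for this supplier and the actual grades for the others. A trivial demand is violated, so that gate also has level at most $-3/2$. Continuing to the root, we find that the expected cost is at least $2^{\beta_0}\ge2^d\ge(1+\zeta)^L$.

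The two cases thus differ by a factor of at least $(1+\zeta)^L/2=2^{\Omega(d/q^5)}$. Since $q^5=o(d^\delta)$ and $\log N=O(d)$, this exceeds $2^{(\log N)^{1-\delta}}$. Running the supposed algorithm and evaluating its strategy would decide $\varphi$ in time $2^{o(d\log d)}=2^{o(\nu)}$. □

## 6. Expected Reward is Hard to Approximate under Gap-ETH

The previous construction gives no gap for rewards. Turning its costs into savings adds a constant that dwarfs the difference between the two cases. We need a supply tree in which almost no leaves are bought in one case and almost all are bought in the other. We must also keep the scales from growing with the height.

Let $\varphi$ be a formula as in Gap-ETH. In this section, exponents in $q^{O(1)}$ are absolute constants, independent of $\lambda$.

### 6.1. Amplification by a Random Walk

We use the system of Section 4.1 with its original prices, with $m=q$ and with $\rho=1$. There is then only one guess. Each block has $D_0=6(2q+1)$ unknowns, and there are $D\le18d$ unknowns in all. Write $\pi_i(v)$ for the price of value $v$ of unknown $i$. Values and prices are integers of absolute value at most $2q^2$. Put $Q=2q^2D_0+1$.

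The variables of a block occur in at most $\Delta q\log q$ clauses. So if $\varphi$ is far from satisfiable, any set of blocks whose internal clauses are satisfiable omits at least $\gamma\nu/(\Delta q\log q)=\Omega(d/q)$ blocks. Fix a rational $\mu=\Theta(q^{-4})$ such that this number is at least $\mu DQ$, and let $L=\lceil18q/\mu^2\rceil$.

The tree has *testers* in rounds $0,\dots,L$, with *selectors* between consecutive rounds. The root is the tester of round 0 and has only the grade $L$. Every other tester has one recipe for each grade in $\{0,\dots,2L\}$.

- A tester in a round before $L$ has one selector for each unknown as its suppliers. At grade $g$ it demands grade at least $gQ$ from each of them. It also has the demand $(S,b+|S|gQ)$ for each constraint $(S,b)$.
- The selector of unknown $i$ has $Q$ testers of the next round as its suppliers, numbered $h=0,\dots,Q-1$. For each $g'\in\{0,\dots,2L\}$ and each value $v$, it has a recipe of grade $g'Q+v$. This recipe demands grade at least $g'+\lfloor(\pi_i(v)+h)/Q\rfloor$ from supplier $h$. Negative demands are omitted.
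- A tester of round $L$ has a single leaf as its supplier. It demands that the leaf be bought exactly when its own grade exceeds $L+\mu L/2$.

This tree has height $2L+1$ and order $K=q^{O(1)}$, where we take $K\ge q$. The bound on the order uses the fact that $\nu^{O(1)}2^{6q}\le2^{7q}$ for large $\nu$.

**Lemma 6.** *If $\varphi$ is satisfiable, some feasible plan buys at most a fraction $e^{-q}$ of the leaves. If $\varphi$ is far from satisfiable, every feasible plan buys at least a fraction $1-e^{-q}$.*

PROOF. Fix a feasible plan, and descend from the root through uniformly random suppliers. This reaches a uniformly random leaf. Consider a step from a tester of grade $g$, through selector $i$ with recipe $(g'_i,v_i)$, to supplier $h$. Since $v_i<Q$, we have $g'_i\ge g$. Let $\chi_i=1$ if $g'_i>g$, and $\chi_i=0$ otherwise. The next tester has grade at least $g+\xi$, where

$$\xi=\chi_i+\lfloor(\pi_i(v_i)+h)/Q\rfloor\in[-1,2].$$

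Every integer $\pi$ satisfies $\sum_{h=0}^{Q-1}\lfloor(\pi+h)/Q\rfloor=\pi$. Hence, given the path to the current tester,

$$E[\xi]=\frac1{DQ}\sum_i\bigl(Q\chi_i+\pi_i(v_i)\bigr). \tag{5}$$

We use the Azuma–Hoeffding inequality in the following form [15]. A sum of $L$ variables in $[-1,2]$ exceeds the sum of their successive conditional means by $x$ or more with probability at most $\exp(-2x^2/(9L))$. The same bound holds for falling short by $x$ or more. For $x=\mu L/2$, the bound is at most $e^{-q}$.

Suppose that $\varphi$ is far from satisfiable. A block with some $\chi_i=1$ contributes at least $Q-2q^2D_0=1$ to the sum in (5). In the other blocks, the values $v_i$ satisfy all constraints that involve only those blocks. By Lemma 3(b), each of these blocks contributes a nonnegative integer, and the clauses within the blocks that contribute zero are satisfiable. So at least $\mu DQ$ blocks contribute 1 or more, and $E[\xi]\ge\mu$. With probability at least $1-e^{-q}$, the last tester has grade above $L+\mu L/2$.

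If $\varphi$ is satisfiable, let every selector use $g'_i=g$ and the value $v_i$ from a solution of price zero. Give each tester exactly the grade demanded of it. Grades change by at most one per round, so they stay in range and the plan is feasible. Now (5) is zero, and the last grade exceeds $L+\mu L/2$ with probability at most $e^{-q}$. □

### 6.2. The Diagram

For a sufficiently large absolute constant $C$, set

$$k=\lfloor d/q^C\rfloor,\qquad\epsilon=\frac1{4k},\qquad\alpha=\frac{\epsilon}{4L+4},\qquad H=J/\alpha.$$

Since $H=kq^{O(1)}$, the choice of $C$ ensures $H\le d$. Given $\delta\in(0,1)$, we take $\lambda=\delta/(2C)$. Then $k\ge d^{1-\delta/2-o(1)}$, and for large $\nu$ we have $e^{-q}\le\epsilon$ and $2d^2\le2^K$.

All gates use the same compatible scales:

$$\beta'=8K^2,\qquad a=\beta=J\beta',\qquad a'=2K\beta.$$

A *bundle* is the disjunction of $M=2^{a'-\beta'}$ independent variables, computed by a tree of two-input nodes. Measure the levels of its inputs on the output scale. If all inputs have level at least $t$, the union bound gives

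$$P(\text{bundle}=1)\le2^{-\beta'(1+t)}. \tag{6}$$

If at least $\alpha M$ inputs have level at most $t$, independence gives

$$P(\text{bundle}=1)\ge1-\exp\bigl(-\alpha2^{-\beta'(1+t)}\bigr). \tag{7}$$

A *restorer* is a state variable whose parents are $H$ bundles. It equals 1 with probability $H^{-J}$ if at least $J$ of the bundles equal 1, and it equals 0 otherwise. Lemma 9 in the appendix shows that a restorer carries a level from the output scale back to the input scale.

We now define diagrams $\mathcal M_0,\dots,\mathcal M_k$, each with a distinguished variable $W$. The diagram $\mathcal M_0$ consists of the constant $W=0$. Given $\mathcal M_{j-1}$, we define a *module*, with an output variable, for each node of the supply tree.

- The module of a leaf contains a copy of $\mathcal M_{j-1}$, an action $A$, a state variable $Z$, a value node equal to $Z$, and the output $X$. Its tables are
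$$P(Z=1\mid W=0,A)=A,\qquad P(Z=1\mid W=1,A)=\epsilon,$$
$$P(X=1\mid Z=1)=2^{-a'},\qquad P(X=1\mid Z=0)=2^{-a'-\beta'-1}.$$
- The module of an inner node contains, for each supplier, $HM$ copies of that supplier's module, whose outputs feed one restorer. The restorers feed the gate of the node, which is the output.

The diagram $\mathcal M_j$ consists of $M$ copies of the root module, and its variable $W$ is the bundle of their outputs. Whenever modules are assembled, we divide their value tables by their number. The reward of $\mathcal M_j$ is therefore the average reward of its leaf modules, each measured before this division.

Each $\mathcal M_j$ is a binary polytree with in-degree $O(d)$. Each stage multiplies the number of nodes by at most $(DQHM)^{O(L)}=2^{q^{O(1)}}$. For $C$ large enough, $\mathcal M_k$ thus has size $2^{O(d)}$ and is constructed in time $2^{O(d)}$.

**Proposition 7.** *If $\varphi$ is satisfiable, the maximum expected reward of $\mathcal M_k$ is at least $k/2$. If $\varphi$ is far from satisfiable, it is at most 2.*

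PROOF. *The satisfiable case.* We show by induction that $\mathcal M_j$ has a strategy with $P(W=1)\le2^{-\beta'}$ and reward at least $j/2$. This is trivial for $j=0$. For $j\ge1$, use such a strategy in every copy of $\mathcal M_{j-1}$, and follow the plan of Lemma 6 in every module. Set $A=0$ at the bought leaves and $A=1$ at the others.

The output of a leaf module always has level at least 0. At a bought leaf, $P(Z=1)\le\epsilon2^{-\beta'}$, so the level is at least 1. By Lemmas 4(b) and 9(a), the output of every module has level at least its grade. Then (6) gives $P(W=1)\le2^{-\beta'}$. At a leaf that is not bought, $E[Z]\ge1-2^{-\beta'}$. The reward is thus at least

$$(j-1)/2+(1-\epsilon)(1-2^{-\beta'})\ge j/2.$$

*The far case.* Fix a strategy, and call a copy of $\mathcal M_j$ *alive* if its variable $W$ satisfies $P(W=1)<1-\epsilon$. We show by induction that its reward is at most $1+4\epsilon j$, and at most $4\epsilon j$ if it is alive. This is trivial for $j=0$, and for $j=k$ it gives the bound 2.

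Give a leaf module of $\mathcal M_j$ *effective grade* 1 if $A=0$ and its copy of $\mathcal M_{j-1}$ is alive. Otherwise give it effective grade 0. Let $G=4\epsilon(j-1)$. There are three cases.

- If the copy is not alive, then $\epsilon/2\le E[Z]\le2\epsilon$, and the module earns at most $1+G+2\epsilon$.
- If it is alive and $A=1$, then $E[Z]\ge\epsilon$, and the module earns at most $1+G$.
- If it is alive and $A=0$, the module earns at most $G+\epsilon$.

Define the *deficit* of a module, or of $\mathcal M_j$, as the fraction of its leaf modules that have effective grade 0. Modules inside the copies of $\mathcal M_{j-1}$ are not counted. The reward of $\mathcal M_j$ is at most $G+2\epsilon$ plus its deficit. It remains to prove that the deficit is at most $2\epsilon$ when $\mathcal M_j$ is alive.

Give an inner module effective grade $-1$ if its output has level at most $-3/2$, and the grade of its selected recipe otherwise. The output of every module has level at most its effective grade plus $\theta$. For inner modules this follows from Lemma 4(a). The output of a leaf module has level at most $1+1/\beta'$. If its effective grade is 0, then $E[Z]\ge\epsilon/2$, and the level is at most $\log(2/\epsilon)/\beta'\le\theta$.

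Consider a module of a node at height $h$, with effective grade $g\ge0$ and deficit $f$. We claim that the subtree of that node has a feasible plan which gives the node grade $g$ and leaves at least a fraction $f-2\alpha h$ of the leaves unbought.

The claim is clear for $h=0$. For an inner module and a supplier $i$, let $g_i$ be the least integer such that more than a fraction $2\alpha$ of the copies for that supplier have effective grade at most $g_i$. By Lemma 9(b), their restorer has level at most $g_i+2\theta$. Since $g\ge0$, Lemma 4(c) shows that the $g_i$ meet all demands of the selected recipe. In particular, $g_i\ge0$.

At most a fraction $2\alpha$ of the copies for supplier $i$ have effective grade below $g_i$. So one of the remaining copies has deficit at least the average over all copies minus $2\alpha$. Take the plan given by induction for that copy. Doing so for every $i$ and adding the selected recipe proves the claim.

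Now suppose that $\mathcal M_j$ is alive. If at least $\alpha M$ root modules had effective grade $-1$, then (7) would give

$$P(W=1)\ge1-\exp(-\alpha2^{\beta'/2})\ge1-\epsilon,$$

because $1/\epsilon\le1/\alpha\le2^K$. Hence some root module has nonnegative effective grade and deficit at least that of $\mathcal M_j$ minus $\alpha$. By the claim and Lemma 6, the deficit of $\mathcal M_j$ is at most

$$e^{-q}+2\alpha(2L+1)+\alpha\le2\epsilon. \qquad\square$$

**Theorem 8.** *Assume Gap-ETH and fix $\delta\in(0,1)$. No algorithm for the reward problem in binary polytrees has ratio $(\log N)^{1-\delta}$ and running time $N^{o(\log\log N)}$.*

PROOF. The two cases of Proposition 7 differ by a factor of at least $k/4\ge d^{1-\delta/2-o(1)}$. Since $\log N=O(d)$, this exceeds $(\log N)^{1-\delta}$. The supposed algorithm would distinguish them in time $2^{o(d\log d)}=2^{o(\nu)}$. □

## 7. Conclusion

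With one value node, binary polytrees are solved exactly in polynomial time at any in-degree [2]. With bounded in-degree, they have a fully polynomial-time approximation scheme for any number of value nodes [5]. We have shown what happens when both restrictions are dropped and values are nonnegative. For every constant ratio greater than one, time $N^{O(\log\log N)}$ suffices. That exponent is optimal up to a constant factor, under ETH for costs and under Gap-ETH for rewards.

Theorem 2 also explains why we rely on these hypotheses. Constant-ratio approximation cannot be NP-hard unless every problem in NP is solvable in time $N^{O(\log\log N)}$.

Two questions remain open. The first is whether Theorem 8 follows from ETH alone. The second is whether Theorem 5, whose proof uses very small probabilities, still holds when every table entry has $O(\log N)$ bits.

## Appendix A. Supplementary Results

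Proposition 7 relies on the following property of restorers. The parameters are those of Section 6.2.

**Lemma 9.** *Let a restorer have $HM$ independent inputs, and let $g\ge-1$. Measure the levels of the inputs on the scale $(a',\beta')$ and the level of the restorer on the scale $(a,\beta)$.*

*(a) If all inputs have level at least $g$, then the restorer has level at least $g$.*

*(b) If more than a fraction $2\alpha$ of the inputs have level at most $g+\theta$, then the restorer has level at most $g+2\theta$.*

PROOF. (a) There are at most $H^J$ sets of $J$ bundles. By (6) and the union bound, the restorer equals 1 with probability at most

$$H^{-J}\cdot H^J\cdot2^{-J\beta'(1+g)}=2^{-a-\beta g}.$$

(b) At least $\alpha H=J$ bundles contain $\alpha M$ or more of these inputs each, since otherwise there would be fewer than $2\alpha HM$ of them in all. Put $y=\alpha2^{-\beta'(1+g+\theta)}\le1$. By (7), each of these bundles equals 1 with probability at least $1-e^{-y}\ge y/2$. The bundles are independent, so the restorer equals 1 with probability at least

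$$H^{-J}(y/2)^J=\left(\frac{\alpha}{2H}\right)^J2^{-a-\beta(g+\theta)}.$$

Its level is therefore at most $g+\theta+\log(2H/\alpha)/\beta'$. Since $2H/\alpha\le2d^2\le2^K$, the last term is at most $K/\beta'\le\theta$. □
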